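# On Undecidability of Stationarity for Multinomial Logistic Time Series with a Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the contraction condition for multinomial logistic time series with a GARCH-type latent process can be relaxed. The recursion $\lambda_t=\kappa\lambda_{t-1}+BY_{t-1}$ for the log-odds has a stationary solution for every $B$ when $0<\kappa<1$, and for no $B\neq0$ when $\kappa>1$. We prove that, for a certain fixed but large number of categories, the set of integer matrices $B$ that admit a stationary solution at $\kappa=1$ is $\Sigma^0_2$-complete. Deciding stationarity is therefore strictly harder than the halting problem, and no algorithm can list all the stationary models. The same examples show that it is undecidable whether the second moments of the solutions for $\kappa<1$ stay bounded as $\kappa\uparrow1$. The proof embeds in the latent process a computation whose duration is limited by the sampling noise.

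## 1 Introduction

Our aim is to find out how far the known stationarity condition for categorical time series with feedback can be weakened. In these models the conditional log-odds follow a linear recursion in their own past and in the past responses, much as the conditional variance does in a GARCH model; see Russell and Engle (2005) and Moysiadis and Fokianos (2014). Fokianos and Truquet (2019, Thm. 1 and Sec. 3.2) proved that a unique stationary solution exists whenever the autoregressive part of the recursion has spectral radius less than one, whatever the coefficients of the responses. Truquet (2020) and Doukhan et al. (2023) included covariates, again under contraction conditions.

Contraction is not necessary, because the responses can stabilize a unit root; see Remark 1, and Lu and Zhu (2026) for count time series. For GARCH models the integrated case is covered by the necessary and sufficient conditions of Nelson (1990) and Bougerol and Picard (1992). Their criterion, a negative Lyapunov exponent, shares a feature with the condition of Fokianos and Truquet: when it holds, a strict inequality for finitely many iterations certifies it.

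We prove that multinomial logistic models admit no exact criterion of this type. For first order recursions with integer coefficients and a fixed number of categories, existence of a stationary solution is $\Sigma^0_2$-complete. No algorithm decides it, even with an oracle for the halting problem, and no sound system of finite, checkable certificates covers all the stationary cases. The number of categories is large, and we make no claim about binary series.

Stability is known to be undecidable for other systems. See Blondel et al. (2001) and Korda (2026) for deterministic dynamics, and Gamarnik (2002) and Gamarnik and Katz (2009) for constrained random walks and queueing networks. The closest work is that of Baeumer and Kresin (2026) on signed ReLU Hawkes processes. Their reduction sends halting programs to stationary processes through the attractivity of a fluid equation, a property which they show to be semidecidable. A reduction of that kind leaves room for an exhaustive list of sufficient conditions, which our result excludes for the present model. Kaminski and Katoen (2015) proved $\Sigma^0_2$-completeness of finite expected running time for general probabilistic programs, which can compute without error. Here the only parameter is a matrix, and every category has positive probability at every step. We know of no earlier result placing the stationarity problem of a parametric time series model above the halting problem.

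Several of our tools are borrowed. Piecewise linear simulation of machines appears in Koiran et al. (1994), and computation with piecewise constant velocities in Asarin et al. (1995). Iterating a map with a clock and two registers is a device of Branicky (1995). Korda (2026) also combines a clock with a machine that restarts. The additional ingredient here is a timer which amplifies the sampling noise faster than the computation amplifies its errors. Each run is then interrupted before it can give a false answer.

Section 2 introduces the model, states Theorem 1 and derives its consequences. Section 3 studies a piecewise linear recursion under small perturbations. Section 4 realizes that recursion by paths with finitely many velocities. Section 5 applies these results to the multinomial logistic model and proves the theorem.

## 2 Categorical time series with an integrated latent process

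### 2.1 A general result

Code $N$ categories by $E=\{e_1,\ldots,e_{N-1},\mathbf 0\}\subset\mathbb R^{N-1}$, where the $e_i$ are the basis vectors and $\mathbf 0$ is the reference category. We consider

$$\mathbb P(Y_t=e\mid\mathcal F_{t-1})=\frac{\exp\langle e,\lambda_t\rangle}{\sum_{\tilde e\in E}\exp\langle \tilde e,\lambda_t\rangle},\qquad e\in E,\tag{1}$$

$$\lambda_t=\kappa\lambda_{t-1}+BY_{t-1}.\tag{2}$$

As in Fokianos and Truquet (2019), $Y_t$ is $\mathcal F_t$-measurable and $\lambda_t$ is $\mathcal F_{t-1}$-measurable. Then $(\lambda_t)$ is a Feller Markov chain, whose kernel we denote by $P_\kappa$. A strictly stationary solution exists exactly when $P_\kappa$ has an invariant probability. For $0<\kappa<1$ their Theorem 1 gives a unique such solution, and we denote its latent process by $(\lambda^{(\kappa)}_t)$.

A set is *recursively enumerable* if an algorithm lists it. It is $\Sigma^0_2$ if membership can be written as $\exists i\,\forall j\ \mathcal R(\cdot,i,j)$ with $\mathcal R$ decidable. It is $\Sigma^0_2$*-complete* if, moreover, every $\Sigma^0_2$ set is its preimage under a computable map. Let $W_n$ be the set of integers listed by the $n$th Turing machine. The set $\mathrm{Fin}=\{n:W_n\text{ is finite}\}$ is $\Sigma^0_2$-complete (Soare, 1987, Ch. IV). In particular, neither Fin nor its complement is recursively enumerable, and a halting oracle does not decide Fin.

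Throughout, $\|\cdot\|$ is the maximum norm. Inequalities, minima and maxima involving vectors are coordinatewise.

**Theorem 1.** *There exist an integer $N$ and an algorithm which computes from $n$ an integer $(N-1)\times(N-1)$ matrix $B_n$, of rank at most $16$, such that model (1)–(2) with $B=B_n$ has the following properties.*

1. *If $W_n$ is finite, there is a stationary solution for $\kappa=1$ which is absolutely regular and has finite moments of all orders. Moreover, $\sup_{0<\kappa<1}\mathbb E\|\lambda_0^{(\kappa)}\|^\nu<\infty$ for every $\nu\ge1$.*
2. *If $W_n$ is infinite, there is no stationary solution for $\kappa=1$. Moreover, $\|\lambda_0^{(\kappa)}\|\to\infty$ in probability as $\kappa\uparrow1$.*

**Remark 1.** Among positive values of $\kappa$, only $\kappa=1$ is in question. If $\kappa>1$ and $B\ne0$, the maps $\lambda\mapsto\kappa\lambda+Be$ have at least two distinct repelling fixed points. From any state, repeating a suitable category therefore leads to the region $\|\lambda\|>\max_e\|Be\|/(\kappa-1)$, from which $\|\lambda_t\|\to\infty$. This excludes stationarity. At $\kappa=1$ nontrivial solutions do exist. For example, take $N=3$, $\lambda_t=(x_t,-x_t)'$ and $x_t=x_{t-1}-Y_{1,t-1}+Y_{2,t-1}$, which is a birth and death chain with drift towards zero.

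### 2.2 Application to stationarity conditions

We first give the matching upper bound. Put $f_A(\lambda)=\min\{1,(A+1-\|\lambda\|)^+\}$.

**Proposition 1.** *Model (1)–(2) with $\kappa=1$ has a stationary solution if and only if, for some integer $A\ge1$,*

$$\max_{\|\lambda\|\le A+1}\ \frac1i\sum_{t=0}^{i-1}P_1^tf_A(\lambda)\ge\frac1A\quad\text{for all }i\ge1.\tag{3}$$

*One can take any $A$ such that a stationary solution satisfies $\mathbb P(\|\lambda_0\|\le A)\ge1/A$.*

*Proof.* For such an $A$, the average in (3) has stationary mean at least $1/A$. Since $f_A$ vanishes outside the ball of radius $A+1$, the Markov property at the first entrance to that ball shows that the supremum of the average is attained there.

Conversely, average the first $i$ marginals of the chain started at a maximizer in (3). Let $\pi$ be a vague limit point as $i\to\infty$. Then $\pi f_A\ge1/A$. As $P_1$ preserves continuous functions with compact support, $\pi$ is invariant, and it can be normalized. ∎

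**Corollary 1.** *Let $N$ be as in Theorem 1, and let $\mathcal S$ be the set of integer matrices $B$ for which (1)–(2) has a stationary solution at $\kappa=1$.*

1. *The set $\mathcal S$ is $\Sigma^0_2$-complete.*
2. *Every recursively enumerable subset of $\mathcal S$ omits infinitely many matrices that admit an absolutely regular stationary solution with all moments finite.*
3. *There is no computable function $A(\cdot)$ on the integer matrices such that each $B\in\mathcal S$ has a stationary solution with $\mathbb P(\|\lambda_0\|\le A(B))\ge1/2$.*
4. *Neither the set of integer $B$ with $\sup_{0<\kappa<1}\mathbb E\|\lambda_0^{(\kappa)}\|^2<\infty$ nor its complement is recursively enumerable.*

*Proof.* The function maximized in (3) is computable and has a computable Lipschitz constant. Its maximum can thus be computed to any precision from $(B,A,i)$, so the pairs $(B,A)$ that violate (3) are recursively enumerable. Hence $\mathcal S$ is $\Sigma^0_2$. By Theorem 1, $B_n\in\mathcal S$ exactly when $n\in\mathrm{Fin}$, which proves the first point.

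If the second point failed, Fin would be recursively enumerable. If the third failed, Proposition 1 would make the complement of $\mathcal S$, and hence that of Fin, recursively enumerable. Finally, $B_n$ belongs to the set in the fourth point exactly when $n\in\mathrm{Fin}$. ∎

The second point applies to any family of contraction or drift conditions that can be verified by a finite computation. It also applies to all proofs in a sound, recursively axiomatized theory.

## 3 Some results about piecewise linear recursions

From now on, implied constants may depend on $n$, but not on the parameters $M,\Delta,k,\eta,\kappa$ used below. Our estimates for sequences and paths use only their past, so they also apply to initial segments.

Call a map *max-min* if each coordinate is a finite maximum of finite minima of rational linear forms. By the distributive laws, this class is effectively closed under maxima, minima, rational linear combinations and composition. Max-min maps are Lipschitz and positively homogeneous.

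### 3.1 Encoding a counter machine

**Proposition 2.** *There are a max-min map $H:\mathbb R\times\mathbb R^4\to[0,\infty)^4$, independent of $n$, and a rational vector $\zeta_0$, computable from $n$, with the following properties. The sequence $\zeta_{k+1}=H(1,\zeta_k)$ lies in $[0,1]^4$, its fourth coordinates $b_k$ lie in $\{0,1\}$, and:*

1. *if $W_n$ is finite, then $b_k=0$ for all large $k$;*
2. *if $W_n$ is infinite, there are arbitrarily large $k_1$ such that $b_k=1$ for $k_1\le k\le\exp\exp\exp k_1$.*

*Proof.* Let $\mathrm{tw}(i)$ be a tower of $i$ twos. Consider a counter machine with input $n$ that works in stages $i=1,2,\ldots$. At stage $i$ it checks whether the $n$th Turing machine lists a new element at its $i$th step. If so, it computes $\mathrm{tw}(i^2)$ and counts it down to zero, using a separate set of *marked* states.

By Minsky (1967, Ch. 14), a machine with two counters, started at $(2^n,0)$, simulates this one with at most exponential slowdown. Each step is replaced by a nonempty block of steps, and we mark the states in the blocks that replace marked steps. For some $c$ and all large $i$, the marked period of stage $i$, if there is one, starts before time $\mathrm{tw}((i-1)^2+c)$ and lasts at least $\mathrm{tw}(i^2)$ steps. Let $b_k$ indicate that the state at time $k$ is marked. Both properties follow.

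Number the states $1,\ldots,S$. Encode state $j$, counters $(n_1,n_2)$ and mark $b$ by
$$\zeta=(j/S,\,2^{-n_1},\,2^{-n_2},\,b).$$
At $(a,z)=(1,\zeta)$, the indicators of state $j$, of $n_i=0$ and of $n_i>0$ are respectively
$$(a-|Sz_1-ja|)^+,\qquad(2z_{i+1}-a)^+,\qquad a-(2z_{i+1}-a)^+.$$
Their minima give an indicator $I_\gamma(a,z)$ for each case $\gamma$ of the transition table. In each case the next code is a linear function $T_\gamma(a,z)$, since the counter coordinates are multiplied by $1/2$, $1$ or $2$. Take $H=\max_\gamma\min(I_\gamma,T_\gamma)^+$. ∎

### 3.2 A recursion with restarts

Fix an integer Lipschitz constant $L\ge3$ of $H$, and put $\Lambda=L^2$. For $x=(a,w,s,z)\in[0,\infty)^7$, with $z\in\mathbb R^4$, define
$$r=\big(a-(w-a)^+\big)^+,\qquad g=\min\{z_4,\,a,\,(w-2a)^+\},\qquad h=(a-s)^+,$$
and
$$\begin{aligned}F(x)={}&\big(r,\ \Lambda\min(w,r),\ (r-h)^+,\ \min(H(a,z),r)\big)\\&+\Lambda\big(\Lambda g,\ (g-h)^+,\ (g-h)^+,\ \Lambda g\,\zeta_0\big).\end{aligned}\tag{4}$$
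Extend $F$ to $\mathbb R^7$ by $F(x)=F(x^+)$. This is a max-min map. It has an integer Lipschitz constant $K\ge2$ independent of $n$, and its first coordinate satisfies $\|F(x)\|\le\Lambda F_1(x)$.

Here $a$ is a scale, $z/a$ is the configuration of the machine, $w$ is a timer, and $s$ stores the initial value of the timer. Points with $a>0$ are of three types.

- A point is *regular* if $w\le a$. Then $F(x)=(a,\Lambda w,\min(s,a),\min(H(a,z),a))$.
- It is *late* if $a<w<2a$. Then $g=0$, and the first two coordinates of $F(x)$ are $r$ and $\Lambda r$.
- It is a *restart* if $w\ge2a$. Then only the second term of (4) remains.

At regular points the pair $(a,z)$ is updated by an $L$-Lipschitz map which sends $\alpha(1,\zeta_k)$ to $\alpha(1,\zeta_{k+1})$ for every $\alpha\ge0$.

**Proposition 3.** *Suppose that $W_n$ is finite. There is a constant $C_1$ such that, for each $\eta>0$, the following holds for all large $M$. Let*
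$$\|x_0\|\le M,\qquad 1\le x_{j+1}-F(x_j)\le M^{1/4}\quad(j\ge0).$$
*Then the first $j\ge1$ with $\|x_j\|\le\eta M$ is at most $C_1\log M$, and $\|x_i\|\le C_1M$ for all $i\le j$.*

*Proof.* Put $\delta=M^{1/4}$ and choose $k_0$ with $b_k=0$ for $k\ge k_0$. Write $x_j=(a_j,w_j,s_j,z^{(j)})$. For $j\ge1$ we have $x_j\ge1$ and $\|x_j\|\le\Lambda a_j+\delta$. It is enough to prove the bounds up to the first index $j_*\ge1$ with $a_{j_*}\le\eta M/(2\Lambda)$. We consider the indices $1\le j<j_*$.

We have $a_1=O(M)$. At a restart $a_{j+1}\le\Lambda^2a_j+\delta$, and otherwise $a_{j+1}\le a_j+\delta$. A string of $l$ regular indices starting at $j$ satisfies $\Lambda^{l-1}\le a_j+l\delta$, because $w_j\ge1$. Thus
$$\Lambda^l=O(M)\quad\text{whenever }a_j=O(M).\tag{5}$$
If $j$ is late and $j+1<j_*$, then $w_{j+1}\ge\Lambda(a_{j+1}-\delta)\ge2a_{j+1}$, so $j+1$ is a restart.

Stop at $j_*$ or just after restart number $k_0+2$, whichever comes first. Up to that point there are $O(\log M)$ indices, and $a_j=O(M)$. It remains to show that, if $k_0+2$ restarts occur before $j_*$, the last of them is immediately followed by $j_*$.

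Let $\theta=\min(s/a,1)$, so that $h=(1-\theta)a$. For $0\le c\le a$ we have $(c-h)^+\le\theta c$. Taking $c=r$ and $c=g$ gives
$$\begin{aligned}\theta_{j+1}&\le\theta_j+\delta/a_{j+1}&&\text{if $j$ is not a restart},\\ \max(s_{j+1},w_{j+1})/a_{j+1}&\le\theta_j/\Lambda+\delta/a_{j+1}&&\text{if $j$ is a restart}.\end{aligned}$$
For fixed $\eta$ the error terms add up to $o(1)$. At the index $i$ following restart number $k_0+1$, we therefore have $w_i/a_i\le\Lambda^{-k_0-1}+o(1)$. Hence $i,\ldots,i+k_0$ are regular, and the next restart occurs at an index $i+k$ with $k>k_0$. The indices $i,\ldots,i+k-2$ are regular, so (5) gives $L^k=O(M^{1/2})$.

Put $\alpha=F_1(x_{i-1})$ and
$$\epsilon_l=\|(a_{i+l},z^{(i+l)})-\alpha(1,\zeta_l)\|.$$
Then $\epsilon_0\le\delta$ and $\epsilon_{l+1}\le L\epsilon_l+\delta$ for $l\le k-2$. Whether $i+k-1$ is regular or late,
$$z_4^{(i+k)}\le\alpha b_k+L\epsilon_{k-1}+\delta=O(L^k\delta)=O(M^{3/4}).$$
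Thus $g=O(M^{3/4})$ at the restart $i+k$. Consequently $a_{i+k+1}=O(M^{3/4})$, and $j_*=i+k+1$. ∎

During a marked period the restarts increase the scale instead. Define
$$\xi_k=\big(\Lambda^{2k},\ \tfrac12\Lambda^{k+1},\ \tfrac12\Lambda^{k+1},\ \Lambda^{2k}\zeta_0\big).$$

**Proposition 4.** *Let $k_1$ be large enough, and suppose that $b_k=1$ for $k_1\le k\le k_2$. Starting from $0$, group the indices into consecutive rounds labelled $k=k_1,\ldots,k_2$, with $k+1$ indices in round $k$. Suppose that $\|x_0-\xi_{k_1}\|\le k_1^4$ and that $\|x_{j+1}-F(x_j)\|\le k^4$ for $j$ in round $k$. Then*
$$\tfrac12\Lambda^{2k}\le\|x_j\|\le\Lambda^{2k+1}\quad\text{for $j$ in round $k$}.$$

*Proof.* Put $\delta=k^4$. Suppose that round $k$ starts at a point $(a,w,s,z)$ with
$$|a\Lambda^{-2k}-1|\le\rho,\quad|2s\Lambda^{-k-1}-1|\le\rho,\quad|w-s|\le2\delta,\quad\|z-a\zeta_0\|\le2\delta,\tag{6}$$
where $\rho\le1/10$. Number the points of this round by $l=0,\ldots,k$. As long as the preceding points are regular, summing the errors gives
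$$|a_l-a|\le l\delta,\qquad|s_l-s|\le l\delta,\qquad|w_l-\Lambda^ls|\le3\Lambda^l\delta,$$
$$\|(a_l,z^{(l)})-a(1,\zeta_l)\|\le3L^l\delta.$$
So $w_l/a_l$ lies between $0.8$ and $1.25$ times $\Lambda^{l+1-k}/2$. By induction the points $l<k$ are regular, the estimates hold up to $l=k$, and $w_k\ge3a_k$. This gives the asserted bounds within the round.

Since $b_k=1$, at the last point $g=a+O(L^k\delta)$ and $(g-h)^+=s+O(L^k\delta)$. By (4), the next point satisfies (6) for $k+1$, with $\rho$ increased by $O(k^4L^{-k})$. These increments are summable. The point $x_0$ satisfies (6) with $\rho=o(1)$ as $k_1\to\infty$, so $\rho$ never exceeds $1/10$. ∎

## 4 Paths with finitely many velocities

The latent process has only finitely many possible increments, so it must evaluate $F$ gradually. We use a state
$$X=(u,v,x,y)\in\mathbb R^2\times\mathbb R^7\times\mathbb R^7,$$
where $(u,v)$ is a clock and $y$ is an auxiliary register. Put $G=8K$ and
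$$R=|u|+|v|,\qquad D=\max(\|x\|,\|y\|),\qquad|X|=\max(R,D).$$
The *tests* are the max-min functions
$$u,\quad v,\quad G^5D-R,\quad D-R,\quad x_i,\quad y_i,\quad F_i(x)-y_i,\quad y_i-x_i\qquad(1\le i\le7).$$
A *reading* assigns a sign to each test, possibly incorrectly. The signs given to $u$ and $v$ select a quadrant, and the quadrants are numbered counterclockwise. A reading determines an integer velocity by the following rules.

**(V1)** In quadrant 1, $(\dot u,\dot v)=(-1,G)$ if $G^5D-R$ is read positive (*expansion*), and $(\dot u,\dot v)=(-G,1)$ otherwise (*contraction*). In quadrant $j$ these vectors are rotated by $(j-1)\pi/2$.

**(V2)** If $D-R$ is read positive, each $x_i$ and $y_i$ moves at unit speed in the direction opposite to its read sign.

**(V3)** Otherwise $x$ and $y$ have zero velocity, except in the following cases.

| Quadrant | Test | Read sign | Velocity |
|---|---|---|---|
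| 1 | $F_i(x)-y_i$ | negative | $\dot y_i=-1$ |
| 2 | $F_i(x)-y_i$ | positive | $\dot y_i=1$ |
| 3 | $y_i-x_i$ | negative | $\dot x_i=-1$ |
| 4 | $y_i-x_i$ | positive | $\dot x_i=1$ |

Let $\Delta\ge1$. A *$\Delta$-path* is a continuous piecewise linear path whose velocity, whenever $|X|>\Delta$, comes from a reading that is correct for all tests of absolute value greater than $\Delta$.

Fix $c_0>0$, to be specified in Section 5. The path is *fair* if any test that stays at least $-1$ throughout an interval of length $\Delta$ is read positive there for a total time of at least $c_0\Delta$.

A state is *ready* if $u>0$, $v=0$ and $D\le R/G^2$. A *quarter* is the passage of the clock from one half-axis to the next, and a *turn* consists of four quarters. The *stored value* $\hat x$ of a turn is the value of $x$ at the end of its first quarter.

**Proposition 5.** *There is a constant $C_2$ such that the following hold for every $\Delta$-path.*

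1. *From a ready state with $R\ge C_2\Delta$, the path completes a turn within time $C_2R$, and its clock radius stays at least $R/C_2$. It ends at a ready state $X'$ with*
$$R'\le R/2+C_2D,\qquad0\le\hat x-x\le2\Delta,$$
$$\|x'-F(\hat x)\|\le C_2\Delta,\qquad\|y'-F(\hat x)\|\le C_2\Delta.$$
*If the path is fair, then also $x'\ge F(\hat x)+1$.*
2. *From any state with $|X|=M\ge C_2\Delta$, the path reaches a ready state or the set $\{|X|\le M/2\}$ within time $C_2M$.*

*Proof.* We first study one quarter. Subscripts $0$ and $1$ refer to its start and end, and $R_0/\Delta$ is assumed large. By rotation we may take $(u_0,v_0)=(R_0,0)$.

Rule (V1) gives $1\le\dot v\le G$ when $u>\Delta$, and $-G\le\dot u\le-1$ when $v>\Delta$. Thus $v>\Delta$ after time $2\Delta$, and $u$ then decreases. When $u$ reaches $\Delta$ we have $v\ge R_0/G-O(\Delta)$, so $u$ reaches zero within a further time $\Delta$.

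Call the quarter without its first and last $2\Delta$ time units its *core*. In the core the correct quadrant is read. It follows that the quarter lasts between $R_0/(2G)$ and $2R_0$, and that throughout it
$$R_0/(2G)\le R\le2GR_0.\tag{7}$$
If only expansion occurs, then $R_1\ge GR_0/2$. If only contraction occurs, then $R_1\le2R_0/G$.

In the cores of quarters 1 and 2, $|x_i|$ can increase only when $|x_i|\le\Delta$, and $|y_i|$ only when $|y_i|\le|F_i(x)|+\Delta$. In the other two cores the same holds with $x$ and $y$ exchanged and $F$ replaced by the identity. Hence, for times $t\le t'$ in one quarter,
$$D(t')\le KD(t)+O(\Delta).\tag{8}$$

If contraction occurs at some time $t$, then $G^5D(t)\le R(t)+\Delta$. By (7) and (8), this gives $D_1\le R_1/(2G^2)+O(\Delta)$. Otherwise $D_1/R_1\le D_0/(4R_0)+O(\Delta/R_0)$. In both cases
$$\frac{D_1}{R_1}\le\max\Big(\frac{D_0}{2R_0},\frac1{G^2}\Big).\tag{9}$$
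Similarly, if expansion occurs at some time $t$, then $R(t)\le G^5D(t)+\Delta$ and so $R_1=O(D_0+\Delta)$. Otherwise $R_1\le R_0/4$. Therefore
$$R_1\le R_0/2+O(D_0).\tag{10}$$

We now prove the first point. The assertions about duration, radius and readiness follow by applying (7)–(10) four times. Each quarter starts with $D_0\le R_0/G^2$. Throughout it, $D\le R_0/(8G)+O(\Delta)<R-\Delta$, so (V2) is never used. At its start the tests $F_i(x)-y_i$ and $y_i-x_i$ have absolute value at most $2KD_0\le R_0/(4G)$. The core is long enough to cover this distance at unit speed, with time $R_0/(4G)-O(\Delta)$ to spare.

During the first $2\Delta$ time units $x$ can only increase. It then equals $\hat x$ until the second core ends. The first core brings $y_i$ to at most $F_i(\hat x)+\Delta$. In the second core $y_i$ never decreases. It increases at unit speed below $F_i(\hat x)-\Delta$ and does not increase above $F_i(\hat x)+\Delta$. Thus $y=F(\hat x)+O(\Delta)$ at the end of that core.

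On a fair path, $y_i$ also gains at least $c_0\Delta$ per interval of length $\Delta$ in the second core, as long as $y_i\le F_i(\hat x)+1$. The spare time then ensures $y\ge F(\hat x)+1$.

Between the second and third cores $y$ can only increase, by $O(\Delta)$. It then keeps a constant value $\hat y$ until the fourth core ends. The same argument gives $x=\hat y+O(\Delta)$ at that time, and $x\ge\hat y$ on a fair path. In the remaining $2\Delta$ time units $x$ cannot decrease. This proves the first point.

For the second point, suppose that $|X|$ stays above $M/2$. While $D>R+\Delta$, rule (V2) decreases $D$ at unit speed. By time $M$ we therefore reach a state with $D\le R+\Delta$, and hence $R\ge M/3$. As in the analysis of a quarter, the clock reaches a half-axis within a further time $O(M)$, with radius at least $M/(6G)$. Speeds are bounded, so $D/R=O(1)$ there. By (9) a ready state is reached after a bounded number of quarters. By (7), $R$ stays of order $M$ during these quarters. ∎

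**Proposition 6.** *Suppose that $W_n$ is finite. There is a constant $C_3$ such that, for all large $M$, every fair $M^{1/5}$-path started at $|X|=M$ reaches $\{|X|\le M/2\}$ within time $C_3M\log M$.*

*Proof.* Put $\Delta=M^{1/5}$, and follow the path as long as $|X|>M/2$. It reaches a ready state of norm $O(M)$ in time $O(M)$. At ready states $R=|X|$, so Proposition 5 applies to the successive turns.

Let $\hat x_j$ be their stored values, and let $R_j,D_j$ refer to their starting states. Then
$$1\le\hat x_{j+1}-F(\hat x_j)\le O(\Delta),\qquad D_{j+1}=\|\hat x_{j+1}\|+O(\Delta),$$
$$R_{j+1}\le R_j/2+C_2D_j.$$
Apply Proposition 3 with a constant multiple of $M$. For any fixed $\eta>0$ it gives an index $1\le j=O(\log M)$ with $\|\hat x_j\|\le\eta M$. The radii up to $R_j$ are $O(M)$, with a constant independent of $\eta$.

Since $F$ is $K$-Lipschitz and $F(0)=0$,
$$R_{j+l}\le2^{-l}R_j+O\big(K^l(\eta M+\Delta)\big).$$
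Choose first $l$ large, then $\eta$ small, and then $M$ large. The right side is at most $M/2$. The total time used is $O(M\log M)$. ∎

## 5 Application to the multinomial logistic model

### 5.1 Construction of the feedback matrix

Write each test as a maximum of minima of linear forms, and list these forms, with repetitions, as $\ell_1,\ldots,\ell_m$. The list includes the $16$ coordinates. The index $n$ enters (4) only through the nonnegative multipliers $\zeta_0$, so $m$ can be taken independent of $n$. Let $Q\ge1$ be a common denominator of the coefficients.

A vector $\sigma\in\{-1,1\}^m$ defines a reading: replace each $\ell_i$ by $\sigma_i$ in the max-min expressions. We use $N=2^m+33$ categories, each with a score and a velocity.

- Each sign vector $\sigma$ has score $Q\sum_i\sigma_i\ell_i(X)$ and the velocity given by (V1)–(V3).
- There are $32$ *spare* categories of score zero. Their velocities are the basis vectors of $\mathbb Z^{16}$ and their negatives.
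- The reference category has score zero and velocity zero.

Let $JX$ be the vector of scores of the non-reference categories, and let $V$ be the matrix whose columns are their velocities. Set
$$B_n=JV.$$
This integer matrix is computable from $n$ and has rank at most $16$. Every velocity satisfies $|Ve|\le G+1$. The largest score is $Q\sum_i|\ell_i(X)|$, so $\|JX\|\ge|X|$.

Consider the recursion
$$X_{t+1}=\kappa X_t+VY_t.\tag{11}$$
Then $\lambda_t=JX_t$ satisfies (2). When $\kappa=1$, an arbitrary solution of (2) can be written as $\lambda_t=\lambda_0+JX_t$ with $X_0=0$.

Call step $t$ *$\omega$-accurate* if the chosen category has a score within $\omega$ of the largest one. By (1), the conditional probability that this fails is at most
$$N\exp\big(2\|\lambda_t-JX_t\|-\omega\big).\tag{12}$$
If the step is $\omega$-accurate and $|X_t|>\omega$, the category is a sign vector, and $\sigma_i$ is correct whenever $|\ell_i(X_t)|>\omega$. Every test of absolute value greater than $\omega$ is then read correctly.

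Call the step *favourable* if the category is the sign vector with $\sigma_i=1$ exactly when $\ell_i(X_t)\ge-1$. Every test of value at least $-1$ is then read positive. This category has a score within $2Qm$ of the largest one. If $\lambda_t=JX_t$, its conditional probability is therefore at least $c_1=\exp(-2Qm)/N$. We take $c_0=c_1/8$ in the definition of fairness.

### 5.2 Existence of a stationary solution

*Proof of Theorem 1, first point.* Let $0<\kappa\le1$ and $\lambda_t=JX_t$. The set $\{(1-\kappa)|X|\le G+1\}$ is invariant under (11). Start the chain in this set with $|X_0|=M$ large, so that $1-\kappa=O(1/M)$.

Put $\tilde X_t=\kappa^{-t}X_t$ and $\mu_t=\kappa^{-t-1}$. Then
$$\tilde X_{t+1}=\tilde X_t+\mu_tVY_t,\qquad\kappa^{-t}=1+(1-\kappa)(\mu_0+\cdots+\mu_{t-1}).$$
Give step $t$ the duration $\mu_t$ and interpolate $\tilde X$ linearly. Let $T$ be the number of steps that begin before time $C_3M\log M$. Then $T=O(M\log M)$, and these steps satisfy $1\le\mu_t=O(\log M)$.

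Take $\omega=\lceil M^{1/10}\rceil$ and $\Delta=M^{1/5}$. Consider the event that all $T$ steps are $\omega$-accurate, and that any $i\ge\omega$ consecutive ones include at least $c_1i/2$ favourable steps. By (12) and the Azuma–Hoeffding inequality, its complement has probability at most
$$TN\exp(-\omega)+T^2\exp(-c_1^2\omega/8),$$
which decays faster than any power of $M$.

On this event the interpolated path is a $\Delta$-path. Indeed, the tests and the norm are homogeneous, they vary by $O(\log M)$ during a step, and $\omega\log M=o(\Delta)$.

The path is also fair. An interval of length $\Delta$ contains at least $\omega$ complete steps, of total duration at least $\Delta/2$. Their durations differ by a factor of at most $\kappa^{-\Delta}\le2$. The favourable steps thus occupy a time of at least $c_1\Delta/8$. Moreover, a test that is at least $-1$ at $\tilde X_t$ is also at least $-1$ at $X_t$.

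By Proposition 6, on this event $|X_t|\le|\tilde X_t|\le2M/3$ for some $t\le T$. Let $\tau$ be the first $t\le T$ with $|X_t|\le2M/3$, and let $\tau=T$ if there is none. We always have $|X_t|=O(M\log M)$ for $t\le T$. Hence, for fixed $\nu\ge1$,
$$\mathbb E\Big[|X_\tau|^{\nu+2}+\sum_{t<\tau}|X_t|^\nu\Big]\le\Big(\frac{2M}3\Big)^{\nu+2}+O\big((M\log M)^{\nu+1}\big)\le|X_0|^{\nu+2}$$
as soon as $M\ge M_0$, where $M_0$ does not depend on $\kappa$. If $|X_0|<M_0$, take $\tau=1$. The left side is then bounded by a constant $C$, also independent of $\kappa$.

We iterate these inequalities from $X_0=0$, as in the state-dependent drift method of Meyn and Tweedie (1994). The $i$th stopping time is at least $i$, so telescoping gives
$$\frac1i\sum_{t<i}\mathbb E|X_t|^\nu\le C,\qquad i\ge1.$$
The averaged marginals are therefore tight. By the Feller property any limit point is invariant, and each of its moments is bounded uniformly in $\kappa$.

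For $\kappa<1$, uniqueness identifies the resulting solution $JX_t$ with $\lambda_t^{(\kappa)}$. For $\kappa=1$, the spare and reference categories make $(X_t,Y_t)$ irreducible and aperiodic on $\mathbb Z^{16}\times E$. A stationary countable chain with these properties is absolutely regular (Bradley, 2005, Thm. 3.2). ∎

### 5.3 Non-existence of a stationary solution

*Proof of Theorem 1, second point.* Suppose that a stationary solution exists for $\kappa=1$. Fix $A$ with $\mathbb P(\|\lambda_0\|\le A)\ge1/2$. Condition on a value of $\lambda_0$ in this ball, and write $\lambda_t=\lambda_0+JX_t$ with $X_0=0$. Constants may now depend on $A$.

Take $k_1$ large as in Proposition 2, and put $k_2=\lfloor\exp\exp\exp k_1\rfloor$. Let $x^\circ$ be an integer point within distance $1$ of $\xi_{k_1}$. The state
$$X^\circ=(G^2\|x^\circ\|,\,0,\,x^\circ,\,x^\circ)$$
is ready. A fixed string of $t_0=O(\Lambda^{2k_1})$ spare categories leads from $0$ to $X^\circ$. By (1), this string has probability at least $\exp(-O(\Lambda^{4k_1}))$.

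Since $t_0\to\infty$ with $k_1$, (12) shows that, with conditional probability at least $1/2$, every step $t\ge t_0$ is $(\log t)^2$-accurate. On this event, interpolate $X$ with unit durations. Number the turns after $t_0$ from zero, and group them into rounds as in Proposition 4.

Put $C_4=\max(4C_2\Lambda,2G^2)$. We claim that each turn $j$ of round $k$ starts at a ready state with
$$\tfrac14\Lambda^{2k}\le R_j\le C_4\Lambda^{2k},\tag{13}$$
and that $\hat x_0,\ldots,\hat x_j$ satisfy the hypotheses of Proposition 4.

Between $t_0$ and any time $O(k\Lambda^{2k})$ we have $(\log t)^2=O(k^2)$, so the path is a $k^3$-path there. This and Proposition 5 give the claim for $j=0$. Suppose that it holds up to a turn $j$ of round $k$. Proposition 5 applies to turn $j$, and also to turn $j+1$ because $R_{j+1}\ge R_j/C_2$. Both turns end by time $O(k\Lambda^{2k})$. We obtain
$$\|\hat x_{j+1}-F(\hat x_j)\|=O(k^3)\le k^4,\qquad D_{j+1}=\|\hat x_{j+1}\|+O(k^3).$$
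Proposition 4 and the inequalities $D_{j+1}\le R_{j+1}\le R_j/2+C_2D_j$ now give (13) for turn $j+1$. This proves the claim.

There are more than $k_2$ turns, each lasting at least one time unit. Throughout them $|X_t|\ge\Lambda^{2k_1}/(4C_2)>2A$. Consequently the event
$$\mathcal A=\big\{\|\lambda_0\|\le A,\ \ \|\lambda_t\|>A\text{ for }t_0\le t\le t_0+k_2\big\}$$
has probability at least $\exp(-O(\Lambda^{4k_1}))$. Its time shifts by $0,t_0,\ldots,\lfloor k_2/t_0\rfloor t_0$ are pairwise disjoint. Stationarity thus gives
$$\exp\big(-O(\Lambda^{4k_1})\big)\le\mathbb P(\mathcal A)\le t_0/k_2.$$
This is false for large $k_1$, because $k_2$ is triply exponential in $k_1$.

Finally, let $\pi$ be a vague limit point of the laws of $\lambda_0^{(\kappa)}$ as $\kappa\uparrow1$. For a continuous $f$ with compact support, $P_\kappa f\to P_1f$ uniformly, with supports in a fixed compact set. Hence $\pi$ is a finite invariant measure of $P_1$, and it must be zero. This proves that $\|\lambda_0^{(\kappa)}\|\to\infty$ in probability. ∎

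**Remark 2.** The solution in the first point of Theorem 1 is driven by the observations alone. The ergodic theorem gives
$$\lambda_0=\mathbb E\lambda_0+\lim_{i\to\infty}\frac1i\sum_{j=1}^iB_n(Y_{-1}+\cdots+Y_{-j})\quad\text{a.s.}$$
The theorem therefore remains true if $(\mathcal F_t)$ is required to be the natural filtration of $(Y_t)$.

**Remark 3.** The comparison with Baeumer and Kresin (2026) can now be made more precise. Their stationary examples have an attractive fluid equation. Our noiseless map $F$ has, for every $n$, the orbit $(1,0,0,\zeta_k)$, which never decays. Stationarity comes from the sampling errors, which start the timer. The errors also reach every scale with positive probability, so arbitrarily late marked periods affect the return times. These two effects together raise the problem to the level $\Sigma^0_2$. We do not know whether the same result holds for binary linear models of arbitrary order.

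## References

Asarin, E., O. Maler, and A. Pnueli (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci. 138*, 35–65.

Baeumer, B. and C. Kresin (2026). Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

Blondel, V. D., O. Bournez, P. Koiran, and J. N. Tsitsiklis (2001). The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci. 62*, 442–462.

Bougerol, P. and N. Picard (1992). Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics 52*, 115–127.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv. 2*, 107–144.

Branicky, M. S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci. 138*, 67–100.

Doukhan, P., M. H. Neumann, and L. Truquet (2023). Stationarity and ergodic properties for some observation-driven models in random environments. *Ann. Appl. Probab. 33*. arXiv:2007.07623.

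Fokianos, K. and L. Truquet (2019). On categorical time series models with covariates. *Stochastic Process. Appl. 129*, 3446–3462. arXiv:1709.09372.

Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res. 27*, 272–293.

Gamarnik, D. and D. Katz (2009). On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab. 19*, 2008–2037.

Kaminski, B. L. and J.-P. Katoen (2015). On the hardness of almost-sure termination. In *Mathematical Foundations of Computer Science 2015*, 307–318. Springer.

Koiran, P., M. Cosnard, and M. Garzon (1994). Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci. 132*, 113–128.

Korda, M. (2026). Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

Lu, Y. and F. Zhu (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

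Meyn, S. P. and R. L. Tweedie (1994). State-dependent criteria for convergence of Markov chains. *Ann. Appl. Probab. 4*, 149–168.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moysiadis, T. and K. Fokianos (2014). On binary and categorical time series models with feedback. *J. Multivariate Anal. 131*, 209–228.

Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory 6*, 318–334.

Russell, J. R. and R. F. Engle (2005). A discrete-state continuous-time model of financial transactions prices and times. *J. Bus. Econom. Statist. 23*, 166–180.

Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

Truquet, L. (2020). Coupling and perturbation techniques for categorical time series. *Bernoulli 26*, 3249–3279.
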